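# Action-Dependent Reward Shaping Without Stability or Exact Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Intrinsic motivation (IM) helps agents explore sparse-reward environments, but an agent may learn to pursue the intrinsic reward in place of its task. Action-Dependent Optimality-Preserving Shaping (ADOPS), due to Forbes et al. (2025), uses the agent's critics to correct the intrinsic reward. Its guarantee assumes exact critics and a learner that ends at a "stable" policy. We show that a deterministic policy is stable exactly when it is optimal, and we then remove both assumptions for tabular softmax actor-critic. With exact critics and bounded shaped rewards, policy gradient under ADOPS approaches the optimal value at the tight rate $O(1/k)$, for every step size and however the IM changes during training. With critics learned from the agent's own episodes, and a slightly modified margin, it converges almost surely for every bounded IM. The IM may be chosen adversarially after each episode, and the intrinsic critic need not converge. Finally, we show that in a natural family of updates containing policy gradient and natural policy gradient, only policy gradient has the exact-critic guarantee.

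## 1. Introduction

Agents in sparse-reward environments are often trained with an additional, intrinsic reward, such as the prediction error of Random Network Distillation (Burda et al., 2019). These rewards depend on the whole training history and need not fade. They can therefore change what the agent finally learns.

ADOPS (Forbes et al., 2025) addresses this by clipping the intrinsic reward whenever it would reverse the sign of an action's extrinsic advantage. The main theorem of that paper (its Theorem 5.2) states that this preserves optimality. The proof uses exact value functions, and assumes that the learner executes only stable policies upon convergence (its Assumption 5.1). No learner is shown to satisfy this assumption.

Convergence theory for a fixed reward does not fill the gap. The ADOPS reward changes with the policy, so the learner has no fixed shaped objective. The best action may receive no positive signal while a worse one is reinforced. Nearly tied actions may receive large signals of opposite sign forever.

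We prove that the clip nevertheless suffices, and improve on the existing guarantee in three ways:

1. **We remove the stability assumption.** With exact critics, softmax policy gradient under ADOPS converges to the optimal value in every reachable state. Its error from the start distribution is $O(1/k)$ (Theorem 5.2).

2. **We remove the need for exact critics.** An on-policy actor-critic with temporal-difference (TD) critics converges almost surely under any bounded IM. The IM need not be Markovian, convergent or future-agnostic, and no exploration condition is imposed (Theorem 5.3).

3. **We show that the choice of learner is essential.** Among updates that weight an action by its visitation frequency to a power $\alpha\ge0$, the convergence guarantee in item 1 holds if and only if $\alpha=1$ (Theorem 6.1). It fails for natural policy gradient, and also for greedy improvement with uniform exploration.

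For the original ADOPS rule, the first result requires bounded shaped rewards and the second a bounded intrinsic critic. We also give a tapered margin, which changes the rule by less than its small constant $\epsilon$, and for which both bounds follow from boundedness of the IM.

## 2. Background and Related Work

We first review guarantees for reward shaping, and then the convergence results closest to ours. Section 3 describes ADOPS in detail.

### 2.1 Optimality-Preserving Reward Shaping

Ng et al. (1999) proved that potential-based shaping leaves optimal policies unchanged. PBIM and GRM (Forbes et al., 2024a,b) convert IM to this form in episodic tasks, provided that it does not depend on future actions. Lidayan et al. (2025) use potentials on the agent's state of knowledge. PIES (Behboudian et al., 2022) lowers the shaping weight to zero.

ADOPS allows the intrinsic return to depend on actions throughout training. The recent review of Bahrpeyma (2026) still records its guarantee as conditional on stability, and we know of no earlier convergence proof for a learner that uses it. Yan et al. (2026) study sign consistency for composite rewards through its effect on local gradient contributions.

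### 2.2 Softmax Policy Gradient

For a fixed reward and a start distribution of full support, Agarwal et al. (2021) proved that softmax policy gradient converges globally. Mei et al. (2020) obtained the rate $\Theta(1/k)$, and Liu et al. (2024) extended it to all constant step sizes. Laroche and Tachet des Combes (2021) proved monotonicity for all step sizes, and optimality when every state receives infinite total update weight. Robertson et al. (2025) proved that REINFORCE samples every action infinitely often and converges in finite-horizon problems. Mei and Osband (2026) study a particular gated update.

From Agarwal et al. we take two ideas: classifying actions by their limiting advantage, and using the conserved sum of the logits. Our rate argument follows the one-step improvement method of Liu et al. The use of two time scales goes back to Konda and Borkar (1999). The new ingredient is a comparison of cumulative action counts. It needs no lower bound, other than zero, on the signal given to good actions, and no consistent ordering of the signals.

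## 3. Preliminaries and Previous Methods

We consider a finite MDP with states $\mathcal S$, at most $K$ actions per state, transition kernel $P$, bounded rewards with mean $R(s,a)$, start distribution $\mu$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. A transition may end the episode, after which all values and critics are zero. We discard states that cannot be reached from $\mu$.

The symbols $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ always refer to the extrinsic reward, and a star denotes optimal values. Norms are maximum norms. The positive constants $c$ and $C$ may change from line to line, but never depend on the iteration.

A *rollout* starts from $\mu$, follows $\pi$, and is cut after each transition with probability $1-\gamma$. Let $d^\pi(s)\le H$ be its expected number of visits to $s$, and let $x^\pi(s,a)=d^\pi(s)\pi(a|s)$. We write $d^\pi_u$ when the rollout starts at $u$.

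For any $U:\mathcal S\to\mathbb R$, telescoping gives the performance difference identity (Kakade and Langford, 2002):

$$V^\pi(u)-U(u)=\sum_{s,a}d^\pi_u(s)\pi(a|s)\big[R(s,a)+\gamma (PU)(s,a)-U(s)\big].\tag{1}$$

If a rollout reaches $u$ with probability $q$, then $q\le d^\pi(u)\le Hq$ and $d^\pi(s)\ge q\,d^\pi_u(s)$. Hence

$$d^\pi(u)\,d^\pi_u(s)\le H\min\{d^\pi(u),d^\pi(s)\}.\tag{2}$$

Logits $\theta_k$ define the policy $\pi_k(a|s)\propto e^{\theta_k(s,a)}$, and a subscript $k$ refers to this policy. We normalize the initial logits to sum to zero in each state.

### 3.1 ADOPS

Let $\hat A$ be an estimate of $A^\pi$ with $\sum_a\pi(a|s)\hat A(s,a)=0$, and let $W$ be the intrinsic critic. On a transition $(s,a,s')$ with intrinsic reward $F$, put $\delta=F+\gamma W(s')-W(s)$. ADOPS pays $F'=F+F_2$, where

$$F_2=\begin{cases}\min(0,-\hat A-\delta-m)&\text{if }\hat A<0,\\ \max(0,-\hat A-\delta)&\text{if }\hat A\ge0.\end{cases}$$

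Forbes et al. use the *constant margin* $m=\epsilon>0$. We also consider the *tapered margin* $m=\min(\epsilon,|\hat A|)$. The two rules agree unless $-\epsilon<\hat A<0$.

The resulting sample of the shaped advantage is

$$G:=\hat A+F'+\gamma W(s')-W(s)=\begin{cases}\min(\hat A+\delta,-m)&\text{if }\hat A<0,\\ \max(\hat A+\delta,0)&\text{if }\hat A\ge0.\end{cases}\tag{3}$$

Thus $G-\hat A$ equals $\min(\delta,|\hat A|-m)$ in the first case and $\max(\delta,-\hat A)$ in the second. For the tapered margin it follows that

$$G-\hat A=\lambda\delta\quad\text{for some }\lambda\in[0,1].\tag{4}$$

The *signal* is the mean of $G$ over the visits of a rollout to $(s,a)$:

$$g(s,a)=\frac1{x^\pi(s,a)}\,\mathbb E\sum_{t:(s_t,a_t)=(s,a)}G_t.\tag{5}$$

Here $F_t$ may depend on the entire rollout. By (3), $g\ge0$ where $\hat A\ge0$, and $g\le-m$ where $\hat A<0$.

The critics are *exact* if $\hat A=A^\pi$ and $\sum_a\pi(a|s)g(s,a)=0$ in every state. The second condition is the Bellman equation for $W$ under the reward $F'$.

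If the law of $F$ depends only on the transition, then $g=\mathbb E[G\mid s,a]$, which is defined for every policy. With exact critics, $W$ and $g$ are then the quantities $V_I^\pi$ and $Q^\pi_{IE}-V^\pi_{IE}$ of Forbes et al.

### 3.2 The Stability Assumption

In that setting, write $g^\pi$ for an exact signal at $\pi$. A deterministic policy $\pi$ is *unstable* if changing its action in one state $s$ to some $b$ gives a policy $\pi'$ with $g^{\pi'}(s,\pi(s))<0$ and $g^\pi(s,b)\ge0$.

**Proposition 3.1.** *A deterministic policy is stable if and only if it is optimal in every state.*

*Proof.* By (3), the two inequalities say that $A^{\pi'}(s,\pi(s))<0$ and $A^\pi(s,b)\ge0$. By (1),

$$V^{\pi'}(s)-V^\pi(s)=d^{\pi'}_s(s)A^\pi(s,b)=-d^\pi_s(s)A^{\pi'}(s,\pi(s)).$$

So both hold exactly when $A^\pi(s,b)>0$. Such a pair $(s,b)$ exists exactly when $\pi$ is not optimal. ∎

For deterministic limits, assuming stability therefore amounts to assuming that training succeeds. We will prove that it does. We say that a training run *preserves optimality* if, in every state,

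$$V_k(s)\to V^*(s)\quad\text{and}\quad\operatorname*{argmax}_a g_k(s,a)\subseteq\operatorname*{argmax}_a Q^*(s,a)\ \text{ for all large }k.\tag{6}$$

The inclusion is an equality wherever the optimal action is unique. With ties it can be strict even without shaping, because actions that tie under $Q^*$ need not tie under $Q_k$.

## 4. More General Conditions For Convergence

We first isolate deterministic conditions that will cover both exact and learned critics. Let $\eta_k>0$ be bounded step sizes with $T_n=\sum_{k<n}\eta_k\to\infty$. Given sequences $\theta_k$ and $g_k$, put

$$z_n(s,a)=\sum_{k<n}\eta_kx_k(s,a)g_k(s,a).$$

**Theorem 4.1.** *Suppose that the following hold.*

- *(C1) The logits in each state sum to zero, and $g_k$ and $\theta_k-z_k$ are bounded.*
- *(C2) $V_k$ has a limit $V_\infty$, and $\sum_k\eta_k(V_k(s)-V_\infty(s))^+<\infty$ for every $s$.*
- *(C3) Let $A_\infty=\lim A_k$. If $A_\infty(s,a)>0$, then $g_k(s,a)\ge0$ for large $k$. If $A_\infty(s,a)<0$, then $\limsup_k g_k(s,a)<0$.*

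*Then $V_\infty=V^*$, and $\sum_{k<n}\eta_k\,(V^*(\mu)-V_k(\mu))=O(\log T_n)$.*

*Proof.* We show that penalized actions are taken at most logarithmically often, and unpenalized actions more often than that. Identity (1) then rules out any action with $A_\infty>0$.

Define

$$h_k(s)=\eta_kd_k(s),\qquad D_n(s)=\sum_{k<n}h_k(s),\qquad X_n(s,a)=\sum_{k<n}h_k(s)\pi_k(a|s).$$

Let $\mathcal B=\{(s,a):A_\infty(s,a)<0\}$.

We use one elementary estimate twice. Let $Y_n=\sum_{k<n}w_kp_k$, where $w_k\ge0$ is bounded and $p_k\in[0,1]$. Since $y\le e^y-1\le ye^y$ for $y\ge0$, each $c>0$ has a constant $C$ with

$$c\,w_kp_ke^{cY_k}\le e^{cY_{k+1}}-e^{cY_k}\le C\,w_kp_ke^{cY_k}.\tag{7}$$

**Step 1: penalized actions.** We claim that if $(s,a)\in\mathcal B$ and $0\le w_k\le h_k(s)$, then

$$Y_n:=\sum_{k<n}w_k\pi_k(a|s)\le C\log\Big(2+\sum_{k<n}w_k\Big).\tag{8}$$

By (C1) and (C3), $\theta_n(s,a)\le C-cX_n(s,a)\le C-cY_n$. Some logit in $s$ is nonnegative, so

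$$\pi_n(a|s)\le e^{\theta_n(s,a)}\le Ce^{-cY_n}.$$

Summing the upper bound in (7) gives $e^{cY_n}\le1+C\sum_{k<n}w_k$, which proves (8).

**Step 2: unpenalized actions.** We claim that if $D_n(s)\to\infty$ and $\theta_k(s,a)$ is bounded below, then

$$X_n(s,a)/\log D_n(s)\to\infty.\tag{9}$$

Fix $L>0$ and any action $b$ in $s$. The quantity $(-L-z_k(s,b))^+$ starts at zero, and can increase at step $k$ only if $z_{k+1}(s,b)<-L$. The increments of $z$ are bounded, so at such a step $\theta_k(s,b)\le-L+C$. Since $\theta_k(s,a)$ is bounded below, this gives $\pi_k(b|s)\le Ce^{-L}\pi_k(a|s)$.

The increase at that step is therefore at most $Ce^{-L}h_k(s)\pi_k(a|s)$. Summing over $k$,

$$\theta_n(s,b)\ge-L-C_1-C_1e^{-L}X_n(s,a)\quad\text{for every }b,$$

where $C_1$ does not depend on $L$.

The logits sum to zero, so the largest is at most $K\big(L+C_1+C_1e^{-L}X_n(s,a)\big)$. With $c_L=KC_1e^{-L}$, it follows that

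$$\pi_n(a|s)\ge c'_L\,e^{-c_LX_n(s,a)}$$

for some $c'_L>0$. The lower bound in (7) now gives $e^{c_LX_n(s,a)}\ge c_Lc'_LD_n(s)$. Thus the lower limit of the ratio in (9) is at least $1/c_L$. Letting $L\to\infty$ proves the claim.

**Step 3: $D_n(s)\to\infty$ in every state.** This holds when $\mu(s)>0$, because $d_k(s)\ge\mu(s)$.

Suppose that it holds at $s$. If some $X_n(s,a)$ were bounded, then $\theta_n(s,a)$ would be bounded by (C1), contradicting (9). So $X_n(s,a)\to\infty$ for every $a$. Since $D_n(s')\ge\gamma P(s'|s,a)X_n(s,a)$, the property passes to every successor of $s$. Every state is reachable, so it holds everywhere.

**Step 4: no improving action remains.** Suppose that $A_\infty(u,a^+)>0$. Apply (1) with $U=V_\infty$. Drop every positive term except that of $(u,a^+)$, and use $d^{\pi_k}_u(u)\ge1$. This gives

$$\pi_k(a^+|u)A_\infty(u,a^+)\le(V_k(u)-V_\infty(u))^++C\sum_{(s,a)\in\mathcal B}d^{\pi_k}_u(s)\pi_k(a|s).$$

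Multiply by $h_k(u)$ and sum over $k<n$. By (C2), (2) and then (8),

$$X_n(u,a^+)\le C+C\sum_{(s,a)\in\mathcal B}\sum_{k<n}\min\{h_k(u),h_k(s)\}\,\pi_k(a|s)\le C\log(2+D_n(u)).$$

On the other hand, (C3) makes $z_k(u,a^+)$ eventually nondecreasing, so $\theta_k(u,a^+)$ is bounded below. By Step 3, (9) applies, which is a contradiction.

Hence $A_\infty\le0$, and (1) gives $V^\pi\le V_\infty$ for every $\pi$. As $V_\infty$ is a limit of values of policies, $V_\infty=V^*$.

Finally, (1) gives

$$V^*(\mu)-V_k(\mu)=\sum_{(s,a)\in\mathcal B}x_k(s,a)\,|A^*(s,a)|.\tag{10}$$

The cumulative bound follows from (8) with $w_k=h_k(s)$. ∎

When $g_k$ is an ADOPS signal, these conditions give all of (6). Indeed, by (C3) every suboptimal action eventually has $g_k<0$. In each state some action has $\hat A_k\ge0$, and hence $g_k\ge0$.

## 5. ADOPS Without the Stability Assumption

We now prove the two positive results, first for ideal critics and then for learned ones.

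### 5.1 Ideal Critics

Exactness is a circular condition, since $W$ evaluates a reward that depends on $W$. The following lemma, proved in Appendix A.1, shows that it can be met.

**Lemma 5.1.** *Fix a softmax policy and an intrinsic reward with $|F|\le\bar F$. An exact critic $W$ exists for either margin. For the tapered margin, one exists with $\|W\|\le H\bar F$.*

Softmax policy gradient on the shaped reward is the update

$$\theta_{k+1}(s,a)=\theta_k(s,a)+\eta\,x_k(s,a)\,g_k(s,a).\tag{11}$$

**Theorem 5.2.** *Run (11) with exact critics, either margin, any $\eta>0$ and any initial logits. Let the intrinsic reward change arbitrarily between iterations, and suppose that the shaped rewards $F'$ are uniformly bounded. Then $V_k(s)$ is nondecreasing for every $s$, the run preserves optimality, and*

$$V^*(\mu)-V_k(\mu)=O(1/k).$$

With the tapered margin and the critics of Lemma 5.1, any uniformly bounded IM meets the hypothesis.

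*Proof.* The Bellman equation gives $\|W_k\|\le H\sup|F'|$, so $g_k$ is bounded. Exactness makes the increments $\Delta_k=\eta x_kg_k$ sum to zero in each state. Thus (C1) holds.

Put $Z_k(s)=\sum_a\pi_k(a|s)e^{\Delta_k(s,a)}$. Since $A_k$ has mean zero under $\pi_k$,

$$\sum_a\pi_{k+1}(a|s)A_k(s,a)=\frac1{Z_k(s)}\sum_a\pi_k(a|s)\big(e^{\Delta_k(s,a)}-1\big)A_k(s,a).\tag{12}$$

Every term on the right is nonnegative by (3). Identity (1) with $U=V_k$ then gives $V_{k+1}\ge V_k$, which implies (C2). Condition (C3) follows from (3), and Theorem 4.1 yields (6).

For the rate, let $e_k=V^*(\mu)-V_k(\mu)$. If $\mathcal B$ is empty then $e_k=0$, so suppose that it is not. The increments $\Delta_k$ are bounded, so $\pi_{k+1}\ge c\,\pi_k$. Lemma A.1 then gives $d_{k+1}\ge c\,d_k$.

On $\mathcal B$, both $|g_k|$ and $|A_k|$ are eventually bounded away from zero. Keeping only these terms of (12) in (1), we get for large $k$

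$$e_k-e_{k+1}\ge c\sum_{(s,a)\in\mathcal B}d_{k+1}(s)\pi_k(a|s)x_k(s,a)\ge c\sum_{(s,a)\in\mathcal B}x_k(s,a)^2\ge c\,e_k^2.$$

The last step uses (10) and the Cauchy–Schwarz inequality. Hence $1/e_{k+1}-1/e_k\ge c$, which gives the rate. ∎

No bounded shaping improves this order in general. Consider a two-armed bandit with distinct rewards. Let $\ell$ be the log-odds of the better arm, and $p=1/(1+e^\ell)$ the probability of the worse one. One step raises $\ell$ by at most $Cp$, and so raises $e^\ell$ by at most a constant. Therefore $p\ge c/k$.

### 5.2 Learned Critics

The practical learner keeps tables $\theta$, $\hat Q$ and $W$, initialized arbitrarily. It sets $\hat V_k(s)=\sum_a\pi_k(a|s)\hat Q_k(s,a)$ and $\hat A_k=\hat Q_k-\hat V_k$.

In iteration $k$ it samples one rollout from $\pi_k$. It then receives intrinsic rewards $F_t\in[-\bar F,\bar F]$. These may be any randomized function of the training history, including the whole current rollout.

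It computes $F'_t$ and $G_t$ from $\hat A_k$ and $W_k$, and updates

$$\begin{aligned}
\theta_{k+1}(s,a)&=\theta_k(s,a)+\eta_k\sum_{t:s_t=s}G_t\big(\mathbf 1\{a_t=a\}-\pi_k(a|s)\big),\\
\hat Q_{k+1}(s,a)&=\hat Q_k(s,a)+\beta_k\sum_{t:(s_t,a_t)=(s,a)}\big(R_t+\gamma\hat V_k(s_{t+1})-\hat Q_k(s,a)\big),\\
W_{k+1}(s)&=W_k(s)+\beta_k\sum_{t:s_t=s}\big(F'_t+\gamma W_k(s_{t+1})-W_k(s)\big).
\end{aligned}$$

With $J=K|\mathcal S|$ and any $\eta>0$, the step sizes are

$$\eta_k=\eta\,(k+1)^{-1+\sigma},\qquad\beta_k=(k+1)^{-2/3},\qquad0\le\sigma<\frac1{6(J+2)}.$$

The choice $\sigma=0$ is valid in every MDP.

**Theorem 5.3.** *With the tapered margin, almost surely the run preserves optimality and*

$$V^*(\mu)-V_k(\mu)=O(\log T_k/T_k).$$

*With the constant margin, the same holds almost surely on the event $\sup_k\|W_k\|<\infty$.*

*Proof.* We verify (C1)–(C3) along almost every run. No critic can track an adversarial IM, so we show instead that the effects of the intrinsic critic's errors cancel over time.

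Constants may depend on the run. We write $\tilde O(k^p)$ for a quantity that is $O(k^{p+\iota})$ for every $\iota>0$. Let $\mathcal F_k$ be the history before rollout $k$, and define $g_k$ by (5), conditionally on $\mathcal F_k$.

**Step 1: boundedness.** Given $\mathcal F_k$, the rollout length $N_k$ is dominated by a geometric variable. So $\mathbb E[N_k^2\mid\mathcal F_k]\le2H^2$, and $N_k=O(\log k)$ by the Borel–Cantelli lemma.

Eventually $\beta_kN_k\le1$. From then on, each entry of $\hat Q_{k+1}$ is a convex combination of the old entry and its TD targets. Hence $\|\hat Q_{k+1}\|\le\max(\|\hat Q_k\|,H\sup|R_t|)$. For the tapered margin, (4) allows the same argument for $W$, giving $\|W_{k+1}\|\le\max(\|W_k\|,H\bar F)$.

For both margins we may therefore work on the event that $W_k$ is bounded. By (3), $|G_t|\le C(1+\|\hat Q_k\|+\|W_k\|)$. So on this event $g_k$ is bounded, and

$$\|\theta_{k+1}-\theta_k\|=\tilde O(k^{-1+\sigma}).\tag{13}$$

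We will use the standard fact that a martingale with square-integrable increments converges almost surely on the event that its conditional variances are summable. Let $\xi_j$ be martingale differences whose conditional variances are bounded on our event. Then $\sum_j(j+1)^{-1/2-\iota}\xi_j$ converges, and summation by parts gives

$$\sum_{j\ge k}(j+1)^{-p}\xi_j=\tilde O(k^{1/2-p})\qquad(p>1/2).\tag{14}$$

The differences below are square-integrable, since one iteration multiplies $1+\|\hat Q\|+\|W\|$ by at most a deterministic multiple of $1+N_k$.

**Step 2: the intrinsic critic's errors cancel.** The definition of $G$ and the update of $W$ give

$$\sum_{t:s_t=s}G_t=\sum_{t:s_t=s}\hat A_k(s,a_t)+\frac{W_{k+1}(s)-W_k(s)}{\beta_k}.$$

Therefore $\theta_{k+1}-\theta_k=\eta_kx_kg_k+r_k$, where

$$r_k(s,a)=\eta_k\xi_k(s,a)-\frac{\eta_k}{\beta_k}\pi_k(a|s)\big(W_{k+1}(s)-W_k(s)\big),$$

$$\xi_k(s,a)=\sum_{t:(s_t,a_t)=(s,a)}G_t-x_k(s,a)g_k(s,a)-\pi_k(a|s)\sum_{t:s_t=s}\hat A_k(s,a_t).$$

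The variable $\xi_k$ has conditional mean zero, by (5) and because $\hat A_k$ has mean zero under $\pi_k$. Its conditional variance is bounded by Step 1.

We claim that for each fixed bounded Lipschitz function $\phi$ of the logits,

$$\sum_{j\ge k}\phi(\theta_j)\,r_j(s,a)=\tilde O(k^{-1/3+2\sigma}).\tag{15}$$

The martingale part is $\tilde O(k^{-1/2+\sigma})$ by (14). Up to sign, the other part is $\sum_{j\ge k}b_j(W_{j+1}(s)-W_j(s))$, where $b_j=(\eta_j/\beta_j)\phi(\theta_j)\pi_j(a|s)$.

We have $b_j=O(j^{-1/3+\sigma})$, and (13) gives $b_{j+1}-b_j=\tilde O(j^{-4/3+2\sigma})$. Since $W_j$ is bounded, summation by parts proves (15).

Taking $\phi=1$ shows that $\theta_k-z_k$ is bounded. The actor update conserves the sum of the logits in each state, so (C1) holds.

**Step 3: every pair is visited often enough.** As before, $\pi_k(a|s)\le e^{\theta_k(s,a)}\le Ce^{z_k(s,a)}$. Hence

$$e^{-z_{k+1}(s,a)}-e^{-z_k(s,a)}\le Ce^{-z_k(s,a)}\eta_k\pi_k(a|s)\le C\eta_k.$$

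Every logit is therefore at least $-\log(1+T_k)-C$. As the logits sum to zero, $\pi_k(a|s)\ge c(1+T_k)^{-K}$.

Each state can be reached in at most $|\mathcal S|-1$ transitions, so $x_k(s,a)\ge c(1+T_k)^{-J}$. Thus

$$1/\min_{s,a}x_k(s,a)=\tilde O(k^{J\sigma}).\tag{16}$$

**Step 4: the extrinsic critic becomes accurate.** The functions $V^\pi$ and $Q^\pi$ are rational in $\pi$, with no poles on the compact set of policies. They therefore have bounded first and second derivatives in $\theta$.

Let $E_k=\hat Q_k-Q_k$. Let $P_k$ be the transition matrix on state-action pairs under $\pi_k$, and put $\Lambda_k=\operatorname{diag}(x_k)(I-\gamma P_k)$. The Bellman equation for $Q_k$ gives

$$E_{k+1}=(I-\beta_k\Lambda_k)E_k+\beta_k\zeta_k-(Q_{k+1}-Q_k),$$

where the $\zeta_k$ are martingale differences with bounded conditional variances.

By (14), $M_k=\sum_{j\ge k}\beta_j\zeta_j$ is $\tilde O(k^{-1/6})$. The sequence $E'_k=E_k+M_k$ satisfies

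$$E'_{k+1}=(I-\beta_k\Lambda_k)E'_k+\beta_k\Lambda_kM_k-(Q_{k+1}-Q_k).$$

By (13), the last two terms are $\tilde O(k^{-5/6})$. Once $\beta_kH\le1$, the matrix $I-\beta_k\Lambda_k$ is nonnegative, with row sums at most $1-(1-\gamma)\beta_k\min x_k$.

Fix a small $\iota>0$, and set $\lambda_k=k^{-2/3-J\sigma-\iota}$ and $q=1/6-J\sigma-2\iota>0$. By (16), for large $k$,

$$\|E'_{k+1}\|\le(1-\lambda_k)\|E'_k\|+C\lambda_kk^{-q}.$$

This is a recursion of the type studied by Chung (1954). Eventually $\lambda_k\ge2q/k$, and then $(1-\lambda_k/2)k^{-q}\le(k+1)^{-q}$. Induction gives $\|E'_k\|\le C'k^{-q}$ for a sufficiently large $C'\ge2C$. Consequently,

$$\|\hat A_k-A_k\|\le2\|E_k\|=\tilde O(k^{-1/6+J\sigma}).\tag{17}$$

**Step 5: the values are nearly monotone.** The policy gradient formula is

$$\partial V^\pi(u)/\partial\theta(s,a)=d^\pi_u(s)\pi(a|s)A^\pi(s,a).$$

By (3), $\hat A_kg_k\ge0$ entrywise, so $A_kg_k\ge-C\|E_k\|$. Taylor's theorem then gives

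$$V_{k+1}(u)-V_k(u)\ge\langle\nabla_\theta V_k(u),r_k\rangle-C\eta_k\|E_k\|-C\|\theta_{k+1}-\theta_k\|^2.$$

Sum this from $k$ to $n-1$. Use (13) and (17), and apply (15) to each coordinate of the gradient. Uniformly in $n>k$,

$$V_n(u)\ge V_k(u)-\rho_k,\qquad0\le\rho_k=\tilde O(k^{-1/6+(J+1)\sigma}).\tag{18}$$

Since $\rho_k\to0$, the bounded sequence $V_k$ converges, and $V_k-V_\infty\le\rho_k$. The condition $(J+2)\sigma<1/6$ gives $\sum_k\eta_k\rho_k<\infty$. This proves (C2).

By (17), $\hat A_k\to A_\infty$, so (3) gives (C3). Theorem 4.1 now yields (6).

For the rate, let $e_k=V^*(\mu)-V_k(\mu)$. By (18) and Theorem 4.1,

$$T_ne_n\le\sum_{k<n}\eta_k(e_k+\rho_k)=O(\log T_n).\qquad∎$$

## 6. Limits of the Guarantee

Preserving the sign of every advantage does not protect every learner. Consider the family

$$\theta_{k+1}(s,a)=\theta_k(s,a)+\eta\,x_k(s,a)^\alpha g_k(s,a),\qquad\alpha\ge0.\tag{19}$$

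The case $\alpha=1$ is policy gradient. The case $\alpha=0$ is natural policy gradient, which converges globally without shaping (Agarwal et al., 2021). The results below hold for both margins and are proved in Appendix A.3.

**Theorem 6.1.** *Suppose that $\alpha>1$, or that $0\le\alpha<1$ and $\eta\epsilon\le(1-\alpha)/24$. Then there is an MDP with at most three states and $\mu$ of full support, and a run of (19) in it with exact critics and bounded $F$ and $F'$, such that*

$$\inf_k\big(V^*(\mu)-V_k(\mu)\big)>0.$$

Together with Theorem 5.2, this shows that $\alpha=1$ is the only exponent for which ADOPS always preserves optimality. A smaller constant step size does not rescue any other exponent.

**Proposition 6.2.** *Theorem 5.2 is false without its boundedness hypothesis, for all $\eta,\epsilon>0$.*

Forbes et al. motivate their assumption by local exploration. The last example shows that exploration alone is not enough, even for a fixed IM.

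**Proposition 6.3.** *Let $\epsilon\le1$. There is a three-armed bandit with a fixed IM and a suboptimal arm $b$ with the following property. If each other arm is played with probability $\nu\in(0,1/4]$, then $b$ is the unique maximizer of the exact ADOPS signal. Hence greedy improvement with uniform exploration never leaves $b$, under any schedule $\nu_k\in(0,1/4]$.*

## 7. Conclusion

We have replaced the stability and exact-critic assumptions behind ADOPS with convergence proofs for softmax actor-critic. With a tapered margin, no bounded intrinsic reward can prevent this learner from reaching the optimal value, while closely related learners can be misled forever.

The results concern finite discounted MDPs with tabular policies. The rates are asymptotic, with constants that depend on the run; even unshaped softmax policy gradient can need exponential time (Li et al., 2023). We have not shown that the intrinsic critic stays bounded under the constant margin, and we do not claim that the rate in Theorem 5.3 is optimal.

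## Appendix A. Additional Proofs

### A.1 Existence of Exact Critics

*Proof of Lemma 5.1.* Take $\hat A=A^\pi$. Exactness says that the continuous functions

$$\Phi_s(W)=\mathbb E\sum_{t:s_t=s}\big(G_t-A^\pi(s,a_t)\big)$$

all vanish. Consider the box $[-L,H\bar F]^{\mathcal S}$, where $L\ge H\bar F$.

On the face $W(s)=H\bar F$, every transition from $s$ has $\delta\le0$. Hence $G-A^\pi\le0$ and $\Phi_s\le0$.

On the face $W(s)=-L$, every transition from $s$ has $\delta\ge(1-\gamma)L-\bar F\ge0$. For the tapered margin, (4) gives $\Phi_s\ge0$ already at $L=H\bar F$. For the constant margin, $G-A^\pi\ge-\epsilon$ when $A^\pi<0$, and $G-A^\pi=\delta$ otherwise. Actions of the second kind have positive probability, so $\Phi_s\ge0$ for large $L$.

The Poincaré–Miranda theorem states that a continuous map on a box has a zero if each coordinate function is nonnegative on one of its two corresponding faces and nonpositive on the other. It gives the required $W$. ∎

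### A.2 Comparison of Visitation Counts

**Lemma A.1.** *If $\pi'\ge\lambda\pi$ entrywise, with $0<\lambda\le1$, then $d^{\pi'}\ge(\lambda/H)^{|\mathcal S|}d^\pi$.*

*Proof.* First suppose that the policies differ only in state $u$. Splitting a rollout at its visits to $u$ gives

$$d^\pi(s)=f(s)+d^\pi(u)\sum_a\pi(a|u)f_a(s).$$

Here $f(s)$ is the expected number of visits to $s$ before $u$ is first reached. Likewise, $f_a(s)$ is the expected number from taking $a$ in $u$ until just before the next return to $u$, or the end of the rollout.

Neither quantity depends on $\pi(\cdot|u)$, and nor does the probability $q$ of reaching $u$. Since $d^{\pi'}(u)\ge q\ge d^\pi(u)/H$, we get $d^{\pi'}\ge(\lambda/H)d^\pi$. For general policies, change one state at a time. ∎

### A.3 Counterexamples

Call $g$ *admissible* for $\pi$ if it has mean zero under $\pi$ in each state, is nonnegative where $A^\pi\ge0$, and is at most $-\epsilon$ elsewhere.

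Every admissible $g$ is an exact ADOPS signal for both margins. Indeed, take $F=g-A^\pi$ and $W=0$. Then (3) gives $G=g$ and $F'=F$, and these rewards are bounded whenever $g$ is. It therefore suffices to construct admissible signals.

A bandit is a one-state MDP in which every action ends the episode. In the bandit examples, subscripts denote arms.

*Proof of Theorem 6.1 for $\alpha>1$.* Take a bandit with rewards $(1,r,0)$, where $r\in(0,1)$ is chosen below. Start from zero logits and use

$$g=(0,\ \epsilon\pi_3/\pi_2,\ -\epsilon).$$

Then $\theta_2\ge\theta_1=0\ge\theta_3$ throughout, so $|g|\le\epsilon$. The increments satisfy $0\le\Delta\theta_2\le\eta\epsilon$ and

$$-\Delta\theta_3=(\pi_3/\pi_2)^{\alpha-1}\Delta\theta_2\le e^{-(\alpha-1)\theta_2}\Delta\theta_2.$$

Comparison with an integral bounds the total decrease of $\theta_3$ by $L=e^{(\alpha-1)\eta\epsilon}/(\alpha-1)$.

These dynamics do not depend on $r$. Choose $r=1/(1+e^{-L})$. Then $A_2=r\pi_3-(1-r)\pi_1\ge0$ at all times, while $A_1>0>A_3$. So the signal is admissible, and the value never exceeds $r<1$. ∎

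*Proof of Theorem 6.1 for $\alpha<1$.* The idea is to let two suboptimal actions take turns being above average, so that both gain on the optimal action.

Take states $s,u_1,u_2$, with $\mu$ uniform and $\gamma=1/2$. In $s$, one action $a^+$ pays 1 and terminates. Two other actions pay 0 and lead to $u_1$ and $u_2$. Each $u_i$ has two terminating actions: a good one paying 0 and a bad one paying $-1$.

*The states $u_i$.* Let $\kappa=2\eta\epsilon$, $L_0=0$ and $L_{j+1}=L_j+\kappa e^{-\alpha L_j}$. We arrange that, at time $k$, the log-odds of the good action are $L_{2k+1}$ in one state (the leader) and $L_{2k}$ in the other (the trailer). The leader then moves to $L_{2k+2}$ and the trailer to $L_{2k+3}$, so they exchange roles.

At log-odds $\ell\ge0$, give signal $\lambda e^{-\ell}$ to the good action and $-\lambda$ to the bad one. This has mean zero and raises $\ell$ by

$$\eta\lambda\,x_k(u_i,\text{good})^\alpha\,(e^{-\ell}+e^{-\alpha\ell}).$$

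Since $x_k(u_i,\text{good})\in[1/6,1]$, this lies between $\eta\lambda e^{-\alpha\ell}/6$ and $2\eta\lambda e^{-\alpha\ell}$. The required increase lies between $\kappa e^{-\alpha\ell}$ and $3\kappa e^{-\alpha\ell}$. It is therefore attained by some $\lambda\in[\epsilon,36\epsilon]$, which is admissible.

Let $Q_{\rm lead}$ and $Q_{\rm trail}$ be the values in $s$ of moving to the leader and to the trailer. Using $L_j\le j\kappa$,

$$Q_{\rm lead}-Q_{\rm trail}=\frac12\Big(\frac1{1+e^{L_{2k}}}-\frac1{1+e^{L_{2k+1}}}\Big)\ge\frac\kappa8e^{-(4k+1)\kappa}.$$

*The state $s$.* Measure logits relative to that of $a^+$. We maintain logit $y_k\ge0$ for the move to the leader and $y_k+1$ for the move to the trailer.

Give $a^+$ signal 0, the move to the leader $e\lambda'$, and the move to the trailer $-\lambda'$. This has mean zero. If it lowers the trailer's logit by $\tau$, it raises the leader's by $e^{1-\alpha}\tau$.

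Choose $\lambda'$ so that $\tau=2/(1+e^{1-\alpha})\in(1/2,1)$. The move to the trailer has $x_k\in[1/9,1]$, so

$$\epsilon\le1/(2\eta)\le\lambda'\le9/\eta.$$

After the roles are exchanged, the logits again have the required form, with

$$y_{k+1}-y_k=1-\tau=\tanh\frac{1-\alpha}2\ge\frac{1-\alpha}3\ge4\kappa.$$

*Admissibility in $s$.* The action $a^+$ is the best, and the move to the trailer is the worst, so their signs are correct. The move to the leader has advantage at least

$$\pi_k(a^+|s)\Big(e^{y_k}\,\frac\kappa8\,e^{-(4k+1)\kappa}-2\Big).$$

This is positive for all $k$ if $y_0$ is large enough. The signals are thus bounded and admissible. Finally, $V_k(s)\le Q_{\rm lead}<0$ for all $k$, whereas $V^*(s)=1$. ∎

*Proof of Proposition 6.2.* Take a bandit with rewards $(1,r,0,0)$. Start from zero logits and use

$$g=\big(0,\ \epsilon(1+\pi_3)/\pi_2,\ -\epsilon,\ -\epsilon/\pi_4\big).$$

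Under (11), $\theta_2$ rises by at least $\eta\epsilon$ in each step, so $\pi_3\le e^{-k\eta\epsilon}$ at time $k$. The total decrease of $\theta_3$ is then at most $L=\eta\epsilon/(1-e^{-\eta\epsilon})$, while $\theta_1$ stays zero.

With $r=1/(1+e^{-L})$, we have $A_2\ge r\pi_3-(1-r)\pi_1\ge0$ at all times. So the signal is admissible, and the value never exceeds $r<1$. ∎

*Proof of Proposition 6.3.* Take $R=(1,3/4,0)$, $F=(0,1,0)$ and $\pi=(\nu,1-2\nu,\nu)$. Then $V^\pi=3/4-\nu/2$, so the first two arms have positive advantage and the third has negative advantage. With $Y=V^\pi+W$, equation (3) reads

$$g=\big(\max(1-Y,0),\ \max(7/4-Y,0),\ \min(-Y,-m)\big).$$

Its mean is nonincreasing in $Y$ and strictly decreasing for $Y<7/4$. It vanishes at

$$Y=\frac74\cdot\frac{1-2\nu}{1-\nu}\in\Big[\frac76,\frac74\Big).$$

So the exact critic is unique, and $g=(0,\ 7/4-Y,\ -Y)$. The suboptimal second arm is its unique maximizer. ∎
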